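# Exploration from Random Initialization Alone: Tight Regret Bounds and a Simple Noise-Free Design for Ensemble Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ensemble sampling when all members are fitted to the same unperturbed data and differ only in their random initialization. For $d$-dimensional linear bandits with $T$ rounds, we show that the best worst-case regret of this method is $\tilde\Theta(dT^{2/3})$. The upper bound needs only $O(d)$ members. The lower bound holds for every ensemble size and every deterministic schedule of the regularization weight and the initialization scale. In fixed dimension, the rate over finite action sets of condition number at most $\chi$ is $\tilde\Theta(\min\{\sqrt{\chi T},T^{2/3}\})$. We then give a deterministic correction: each member adds to its label half of its disagreement with the ensemble mean. This yields regret $O(d^{3/2}\sqrt T\ln T)$ with $O(d)$ members, a size that is independent of the horizon and optimal in order. Finally, we show that no correction is needed for $\sqrt T$ regret in multi-armed bandits and tabular reinforcement learning.

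## 1 Introduction

Ensemble sampling is a popular way to explore with models whose posterior distribution is hard to compute. The learner maintains several models, picks one at random in each round, and acts greedily on its predictions. The method works if the models disagree by about as much as the data leave uncertain.

The theory creates this disagreement in two ways. Each member is regularized toward its own random parameter, and each member sees its own randomly perturbed copy of the data. Existing regret analyses rely on the second mechanism. Practice often omits it, as two examples show.

- Bootstrapped DQN (Osband et al. 2016) was designed to give each head a different subsample of the data. Its Atari experiments share all data among the heads and rely on random initialization for diversity.
- Deep ensembles (Lakshminarayanan et al. 2017) and anchored ensembles (Pearce et al. 2020) train every member on the same labels.

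There is a simple reason to distrust this omission. After $n$ observations of an action, the initialization affects its prediction by order $1/n$, while the statistical error is of order $1/\sqrt n$. The members may therefore agree on a wrong answer. This leads to our question. ***Can an ensemble explore efficiently from random initialization alone, and how much regret does it cost to leave the data unperturbed?***

We answer both parts for linear bandits. Throughout, a tilde in $\tilde O$, $\tilde\Omega$ or $\tilde\Theta$ hides logarithmic factors.

### 1.1 Our Contributions

1. We show that initialization alone gives regret $\tilde O(\sqrt{KT})$ in $K$-armed bandits. In contrast, there is a fixed set of three actions in the plane on which every tuning has regret $\tilde\Omega(T^{2/3})$ (Theorems 1 and 2).

2. For general linear bandits, we prove that the optimally tuned method has regret $\tilde\Theta(dT^{2/3})$, which is tight in both $d$ and $T$. We also identify a condition number of the action set that governs the passage from $\sqrt T$ to $T^{2/3}$ (Theorems 3 and 4). To our knowledge, these are the first regret bounds for this method.

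3. We show that random label perturbations are not needed to recover the rate of linear Thompson sampling. A deterministic label rule attains it with $O(d)$ members (Theorem 5). The guarantee of Janz et al. (2026) for perturbed ensembles uses $\Theta(d\ln T)$ members.

4. We extend the $\sqrt T$ guarantee to episodic tabular MDPs, for the tabular counterpart of Bootstrapped DQN with random priors and fully shared data (Theorem 6).

### 1.2 Related Work

The closest work is the analysis of ensemble sampling with perturbed labels, a method introduced by Lu and Van Roy (2017). Qin et al. (2022) proved Bayesian regret bounds. Janz et al. (2024) gave a frequentist bound with order $d\ln T$ members, and Lee and Oh (2024) obtained regret $\tilde O(d^{3/2}\sqrt T)$ for finite action sets. Janz et al. (2026) reached that rate for general action sets, and Hwang and Oh (2026) pursue smaller ensembles. A central difficulty in this line is that the stored perturbations influence the actions to which later perturbations are attached. In our ensembles, the disagreement is always a common linear image of the initial draws. One event concerning those draws therefore controls all rounds.

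The loss we analyze is the anchored loss of Pearce et al. (2020). For linear models it is equivalent to using the randomized prior functions of Osband et al. (2018) without data noise. Dwaracherla et al. (2022) compare the benefits of prior functions and of bootstrapping for uncertainty estimation.

Our proofs use several known ideas. Simchi-Levi et al. (2022) showed that a bonus of order $\sqrt T/n$, or one linear in the predictive variance, gives $\sqrt T$ regret and an exponential regret tail. We use their arithmetic–geometric mean comparison between such a bonus and the noise. Related indices arise in reward-biased maximum likelihood (Liu et al. 2020). The reduction from frequent optimism to regret follows Agrawal and Goyal (2013), and its use in MDPs follows Russo (2019). Hamidi and Bayati (2020) used changing action sets to defeat linear Thompson sampling. Our condition-number lemma is a form of the bound on weighted least squares due to Stewart (1989) and Todd (1990).

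The loss of spread without perturbed observations is also known in data assimilation (Burgers et al. 1998). Deterministic remedies were proposed by Whitaker and Hamill (2002) and Sakov and Oke (2008). The latter halve the gain applied to deviations from the mean. Our label rule adapts that idea to regression losses, and our contribution there is its horizon-uniform analysis and the regret bound.

### 1.3 Organization and Notation

Section 2 gives the model. Section 3 treats fixed finite action sets, Section 4 general linear bandits, and Section 5 MDPs. Section 6 concludes. Complete proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\|a\|_M=(a^\top Ma)^{1/2}$, and $e_i$ for the standard basis vectors. We assume $T\ge2$ and put $\ell=\ln(1+T)$. The letters $c$, $C$ and $C_0$ denote positive absolute constants, $\delta\in(0,1)$ is a confidence parameter, and $\Phi$ is the standard normal distribution function.

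## 2 The Setup

The unknown parameter is $\theta\in\mathbb R^d$, with $\|\theta\|\le1$. In round $t$ the learner receives a nonempty compact subset $\mathcal A_t$ of the unit ball, which may depend on past actions and rewards. It chooses $a_t\in\mathcal A_t$ and observes $r_t=\langle a_t,\theta\rangle+\eta_t$. Conditionally on everything that precedes it, the noise satisfies $\mathbb E e^{u\eta_t}\le e^{u^2/2}$ for all real $u$. All our lower bounds use independent standard Gaussian noise. The regret is
$$R_T=\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle a-a_t,\theta\rangle .$$

**Algorithm 1 (initialization-only ensemble).** The parameters are a size $m$, a weight $\lambda>0$ and a scale $\kappa\ge0$. Draw independent *anchors* $\xi_1,\dots,\xi_m\sim N(0,I_d)$ once. In round $t$:

1. For each member $j$, compute
$$\theta_t^j=\arg\min_{\vartheta}\ \sum_{s<t}(r_s-\langle a_s,\vartheta\rangle)^2+\lambda\|\vartheta-\kappa\xi_j\|^2 .$$
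2. Let $a_t^j$ maximize $\langle a,\theta_t^j\rangle$ over $\mathcal A_t$, under any tie-breaking rule.
3. Draw $J_t$ uniformly from $\{1,\dots,m\}$, independently of the past, and play $a_t=a_t^{J_t}$.

Put $V_t=\lambda I+\sum_{s<t}a_sa_s^\top$ and $Z_t=\sum_{s<t}\eta_sa_s$. Then
$$\theta_t^j-\theta=V_t^{-1}\big(Z_t+\lambda(\kappa\xi_j-\theta)\big).\tag{1}$$

### 2.1 Well-spread Anchors and the Condition Number

**1. Well-spread anchors.** We call the anchors *well spread* if, for every $v\in\mathbb R^d$, at least $m/8$ of them satisfy $\langle v,\xi_j\rangle\ge\|v\|$. Write $X=\max_j\|\xi_j\|$. Well-spread anchors have $X\ge1$.

**Lemma 1.** *If $m\ge C_0(d+\ln(1/\delta))$, the anchors are well spread with probability at least $1-\delta$. For every $m$, we have $X\le\sqrt d+\sqrt{2\ln(m/\delta)}$ with probability at least $1-\delta$.*

**2. Condition number.** For a finite subset $\mathcal A$ of the unit ball that contains a nonzero vector, define
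$$\chi(\mathcal A)=\max\left\{\frac1{\operatorname{dist}(a,\operatorname{span}\mathcal C)}:\ a\in\mathcal A,\ \mathcal C\subseteq\mathcal A,\ a\notin\operatorname{span}\mathcal C\right\}.$$
Orthonormal actions have $\chi=1$. The number is large when some action is close to, but not in, the span of some others.

## 3 The Basic Case: A Fixed Finite Action Set

We start with two small examples that show both the strength and the weakness of Algorithm 1.

### 3.1 Orthonormal Actions Permit Square-root Regret

In the $K$-armed bandit, $\mathcal A_t=\{e_1,\dots,e_K\}$. Here we allow any $\theta\in[-1,1]^K$.

**Theorem 1.** *Let $T\ge K$, $\kappa=2$, $\lambda=\sqrt{T/K}$ and $m\ge C_0(1+\ln(1/\delta))$. With probability at least $1-4\delta$, Algorithm 1 satisfies*
$$R_T\le C\sqrt{KT}\,\ln^{3/2}(mT/\delta).$$

This is the minimax rate up to logarithms. The anchors shift the prediction for an arm by order $\lambda/(n+\lambda)$, which falls below the noise only when $n$ exceeds about $\lambda^2$. By then the noise is of order $1/\lambda$. A permanent error of that size costs $T/\lambda=\sqrt{KT}$.

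### 3.2 One Short Action Forces $T^{2/3}$ Regret

**Theorem 2.** *Let $d\ge2$, $T\ge C$ and $1\le\chi\le T^{1/3}$. Consider the fixed action set $\{0,e_1,e_2/\chi\}$, whose condition number is $\chi$. For every $m$, $\lambda$ and $\kappa$, there is a $\theta$ for which Algorithm 1 has*
$$\mathbb ER_T\ge c\sqrt{\chi T/\ln T}.$$

The relevant parameter is $b=\lambda\kappa$. If $b$ is small, all members may abandon $e_1$ after bad luck, at a cost of about $T/b$. If $b$ is large, the short action needs about $b\chi^2$ observations to overcome its anchor, at a cost of about $b\chi$. Taking $\chi=T^{1/3}$ gives the exponent $2/3$.

## 4 The General Case: Changing Action Sets

We now show that no action sets are worse than this, determine the dependence on $d$, and then remove the loss.

### 4.1 The Upper Bound

**Theorem 3.** *Run Algorithm 1 with $\kappa=2$ and $\lambda\ge1$, and condition on well-spread anchors. For every $y>0$, with probability at least $1-2e^{-y}$,*
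$$R_T\le\frac{T(d\ell+2y)}{\lambda}+132X\sqrt{2d\lambda T}+128Xy .$$
*If all action sets lie in a fixed finite set of condition number $\chi$, then $\sqrt{2d\lambda T}$ may be replaced by $2\chi d\lambda\ell$.*

**Proof Idea.** The disagreement about an action $a$ is proportional to $u=\|V_t^{-1}a\|$. The noise is proportional to $\|a\|_{V_t^{-1}}$, which is at most $\sqrt u$. A multiple of $u$ dominates a multiple of $\sqrt u$ up to a small additive error, so a constant fraction of the members is nearly optimistic. The total disagreement along the trajectory is controlled by the decrease of $\operatorname{tr}V_t^{-1}$.

**Remarks.**

1. Fix $\delta$, and take the smallest $m$ allowed by Lemma 1. Then $m=O(d)$ and $X=O(\sqrt d)$. With $\lambda=T^{1/3}\ell^{2/3}$, the regret is $O(dT^{2/3}\ell^{1/3})$ with probability at least $1-4\delta$. Taking $\delta=1/T$ instead gives expected regret $\tilde O(dT^{2/3})$.

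2. For finite sets, $\lambda=\max\{1,(T/(\chi\sqrt d))^{1/2}\}$ gives regret $O(d^{5/4}\sqrt{\chi T}\,\ell)$. Together with Theorem 2, this shows that in fixed dimension $d\ge2$ the optimal rate over sets of condition number at most $\chi$ is $\tilde\Theta(\min\{\sqrt{\chi T},T^{2/3}\})$.

3. The algorithm does not depend on $y$. Given well-spread anchors, its regret therefore has an exponential tail.

### 4.2 The Matching Lower Bound

One may hope to do better by changing the parameters over time. We allow Algorithm 1 to use any deterministic $\lambda_t>0$ and $\kappa_t\ge0$ in round $t$, chosen with knowledge of $d$ and $T$.

**Theorem 4.** *Let $d\ge C$ and $T\ge Cd^3$. For every $m$ and every schedule $(\lambda_t,\kappa_t)_{t\le T}$, there is an environment in which*
$$\mathbb ER_T\ge c\,\frac{dT^{2/3}}{\sqrt{\ln T}} .$$

**Proof Idea.** Each round has one of three weaknesses.

1. If $\lambda_t\kappa_t$ is small, the members reject a good action that points against the accumulated noise.
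2. If $\kappa_t$ is small, they reject a good action in a direction that they have never tried.
3. Otherwise, many of them prefer a small ball of worthless actions. These actions are so short that playing them removes little disagreement.

The environment exploits whichever weakness is most frequent.

### 4.3 From $T^{2/3}$ to $\sqrt T$

The loss arises because the disagreement scales as $V_t^{-1}$ rather than $V_t^{-1/2}$. It can be avoided by slowing the contraction of the ensemble.

**Algorithm 2 (half-disagreement labels).** Let $m$ be even. Draw $m/2$ independent standard Gaussian anchors and use their negatives as the other $m/2$. Proceed as in Algorithm 1, except that member $j$ stores the label
$$y_s^j=r_s+\tfrac12\langle a_s,\theta_s^j-\bar\theta_s\rangle,\qquad \bar\theta_s=\frac1m\sum_{i=1}^m\theta_s^i,$$
in place of $r_s$.

The label is computed once, from the reward and the members' predictions for the chosen action. It involves no random noise and no covariance matrix.

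**Theorem 5.** *Run Algorithm 2 with*
$$m=2\lceil C_0(d+\ln(1/\delta))\rceil,\qquad\lambda=d,\qquad\kappa=1+\sqrt{\ell+2\ln(1/\delta)/d}.$$
*With probability at least $1-3\delta$,*
$$R_T\le99X\kappa d\sqrt{2T\ell}+96X\kappa\ln(1/\delta).$$
*In particular, for fixed $\delta$, an ensemble of $O(d)$ members has regret $O(d^{3/2}\sqrt T\,\ell)$ with probability at least $1-4\delta$.*

**Proof Idea.** With the weight $1/2$, the deviations from the mean follow a square root of $V_t^{-1}$ to first order. The second-order errors are summable over an infinite horizon, by the trace argument used for Theorem 3. Their product stays bounded when $\lambda=d$.

The ensemble size cannot be reduced in order. The reason is the familiar span obstruction for ensemble sampling (cf. Janz et al. 2026), which we prove for completeness.

**Proposition 1.** *Let $d\ge4$ and $m\le d/2$, and let every action set be the unit ball. Algorithm 1 with any schedule, and Algorithm 2 with any $\lambda$ and $\kappa$, have $\mathbb ER_T\ge T/8$ for some $\theta$.*

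## 5 Extension to Reinforcement Learning

Consider an episodic MDP with $S$ states, $A$ actions, $H$ stages and a fixed initial state. Each visit to a cell $z=(h,s,a)$ produces an independent sample $(r,s')$ from an unknown distribution, with $r\in[0,1]$. The regret $R_T$ is the sum, over $T$ episodes, of the optimal value minus the value of the policy played.

Each member has a standard Gaussian anchor $\xi_j\in\mathbb R^{SAH}$. Before an episode, suppose that cell $z$ has samples $(r_i,s_i')_{i\le n}$. Member $j$ sets $Q^j_{H+1}=0$ and solves the anchored regression backward in $h$:
$$Q_h^j(s,a)=\frac{\lambda\kappa\xi_j(z)+\sum_{i\le n}\big(r_i+\max_{a'}Q_{h+1}^j(s_i',a')\big)}{n+\lambda}.\tag{2}$$
The learner draws one member uniformly and follows its greedy policy for the whole episode.

**Theorem 6.** *Let $T\ge A$, $\lambda=\sqrt{T/A}$, $\kappa=2H\sqrt{SH}$ and $m\ge C_0(SH+\ln(1/\delta))$. Put $\iota=\ln(2mSAHT/\delta)$. With probability at least $1-6\delta$,*
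$$R_T\le CH^{5/2}S^{3/2}\sqrt{AT}\,\iota^2 .$$

Thus anchors drawn once suffice for deep exploration. The bound is comparable to that of Russo (2019), whose algorithm draws fresh noise in every episode. It is optimal in $T$ up to logarithms, but it is not minimax in $S$ and $H$.

## 6 Conclusion

An ensemble that differs only in its initialization explores every linear bandit, and its optimal worst-case regret is $\tilde\Theta(dT^{2/3})$. It attains the $\sqrt T$ rate on well-conditioned finite action sets and in tabular MDPs. A deterministic change to the labels restores that rate for all linear bandits, with an ensemble of optimal size.

Several questions remain. The factor $d$ in Theorem 4 uses adaptive action sets, and we do not know the exact dependence on $d$ for a fixed set. Our guarantees also concern linear and tabular models only. Algorithm 2 is defined for any regression model, and its behavior with neural networks deserves study.

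## Appendix

We use the self-normalized inequality of Abbasi-Yadkori et al. (2011, Theorem 1). It states that, with probability at least $1-\delta$, we have $\|Z_t\|_{V_t^{-1}}^2\le2\ln(1/\delta)+\ln(\det V_t/\lambda^d)$ for all $t$. For $\lambda\ge1$ and $t\le T$, this gives
$$\|Z_t\|_{V_t^{-1}}\le\beta:=\sqrt{d\ell+2\ln(1/\delta)}.\tag{3}$$

**Proof of Lemma 1.** For a class of sets of VC dimension $D$, the expected largest difference between empirical and true probabilities on $m$ samples is at most $C\sqrt{D/m}$ (Vershynin 2018, Theorem 8.3.23). By bounded differences, the largest difference exceeds its mean by more than $\sqrt{\ln(1/\delta)/(2m)}$ with probability at most $\delta$.

The half-spaces $\{x:\langle v,x\rangle\ge1\}$ with $\|v\|=1$ have VC dimension at most $d+1$. Each has Gaussian measure $\Phi(-1)>1/8+0.03$. A large enough $C_0$ gives the first claim. The second follows from $\mathbb P(\|\xi_j\|\ge\sqrt d+x)\le e^{-x^2/2}$ and a union bound. $\square$

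The upper bounds need three more lemmas.

**Lemma 2.** *Let $f,f^1,\dots,f^m$ and $w\ge0$ be functions on a common set. Let $f^*=\max f$, let $a^j$ maximize $f^j$, and put $\bar w=\frac1m\sum_jw(a^j)$. Suppose that*

*(i) at least $m/8$ indices satisfy $f^j(a^j)\ge f^*-\epsilon$;*

*(ii) $|f^j(a)-f(a)|\le w(a)+\epsilon$ for all $j$ and $a$.*

*Then $f^*-f(a^j)\le4\epsilon+w(a^j)+16\bar w$ for every $j$.*

**Proof.** Among the indices in (i), choose $i$ with the smallest $w(a^i)$. Then $w(a^i)\le8\bar w$. For every $j$, condition (ii) and $f^j(a^j)\ge f^j(a^i)$ give
$$f(a^j)\ge f^j(a^i)-w(a^j)-\epsilon\ge f^i(a^i)-2w(a^i)-w(a^j)-3\epsilon .$$
Now apply (i). $\square$

**Lemma 3.** *If $Y_t\in[0,W]$ is adapted to $(\mathcal F_t)$, then with probability at least $1-\delta$,*
$$\sum_{t\le T}\mathbb E[Y_t\mid\mathcal F_{t-1}]\le2\sum_{t\le T}Y_t+2W\ln(1/\delta).$$

**Proof.** Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(\tfrac12\mathbb E[Y_s\mid\mathcal F_{s-1}]-Y_s)/W\big)$ is a supermartingale. Apply Markov's inequality. $\square$

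In the bandit proofs we apply Lemma 2 on $\mathcal A_t$, with $f(a)=\langle a,\theta\rangle$ and $f^j(a)=\langle a,\theta_t^j\rangle$. The function $w_t\le W$ is determined before $J_t$ is drawn, so $\bar w_t$ is the conditional mean of $w_t(a_t)$. By Lemma 3, outside an event of probability $\delta$, conditions (i) and (ii) in all rounds imply
$$R_T\le4T\epsilon+33\sum_{t\le T}w_t(a_t)+32W\ln(1/\delta).\tag{4}$$

**Lemma 4.** *Let $\lambda\ge1$, $q_t=a_t^\top V_t^{-1}a_t$ and $u_t=\|V_t^{-1}a_t\|$. Then:*

*(a) $\sum_{t\le T}q_t\le2d\ell$;*

*(b) $q_t\le u_t$ and $\sum_{t\le T}u_t^2\le2d/\lambda$;*

*(c) if all actions lie in a finite set $\mathcal A$ of condition number $\chi$, then $u_t\le\chi q_t$.*

**Proof.** (a) Since $q_t\le1$, we have $q_t\le2\ln(1+q_t)$. Also $\sum_t\ln(1+q_t)=\ln(\det V_{T+1}/\lambda^d)\le d\ell$.

(b) The first claim is Cauchy–Schwarz. The Sherman–Morrison formula gives
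$$\operatorname{tr}V_t^{-1}-\operatorname{tr}V_{t+1}^{-1}=\frac{u_t^2}{1+q_t}\ge\frac{u_t^2}2 .$$
Sum over $t$ and use $\operatorname{tr}V_1^{-1}=d/\lambda$.

(c) Fix a nonzero $a\in\mathcal A$. Call a subspace $F$ admissible if $F=(\operatorname{span}\mathcal C)^\perp$ for some $\mathcal C\subseteq\mathcal A$ with $a\notin\operatorname{span}\mathcal C$. Let $x_t(F)$ minimize $x^\top V_tx$ subject to $x\in F$ and $\langle a,x\rangle=1$. We prove by induction on $t$ that $\|x_t(F)\|\le\chi$ for all admissible $F$. For $t=1$, this norm equals $1/\operatorname{dist}(a,\operatorname{span}\mathcal C)$.

For the inductive step, write $x=x_t(F)$ and $p=\langle a_t,x\rangle$. The feasible points are $x+v$ with $v\in F\cap a^\perp$. By optimality of $x$, the objective at time $t+1$ equals
$$x^\top V_tx+v^\top V_tv+(p+\langle a_t,v\rangle)^2 .$$
If $a_t$ is orthogonal to $F\cap a^\perp$, the minimizer is unchanged.

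Otherwise let $v_1\in F\cap a^\perp$ minimize $v^\top V_tv$ subject to $\langle a_t,v\rangle=1$, and put $k=v_1^\top V_tv_1>0$. The best $v$ with $\langle a_t,v\rangle=\alpha$ is $\alpha v_1$. Minimizing $\alpha^2k+(p+\alpha)^2$ gives
$$x_{t+1}(F)=x-\frac{p}{1+k}v_1 .$$
This point lies on the segment from $x_t(F)$ to $x-pv_1=x_t(F\cap a_t^\perp)$. The subspace $F\cap a_t^\perp$ is admissible, because it contains a vector whose inner product with $a$ is $1$. Both endpoints have norm at most $\chi$, which completes the induction.

Finally, $x_t(\mathbb R^d)=V_t^{-1}a/(a^\top V_t^{-1}a)$. Taking $a=a_t$ proves the claim, which is trivial if $a_t=0$. $\square$

**Proof of Theorem 1.** Let $k^*$ be an optimal arm and $X_\infty=\sqrt{2\ln(2mK/\delta)}$. We use Lemma 1 in dimension one and a union bound. With probability at least $1-2\delta$, at least $m/8$ members have $\xi_{j,k^*}\ge1$, and all anchor coordinates are at most $X_\infty$ in absolute value.

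Let $n_{t,k}$ count the plays of arm $k$ before round $t$, and put $\epsilon=\ln(2K/\delta)/(2\lambda)$. Each process $\exp(\pm2\epsilon Z_{t,k}-2\epsilon^2n_{t,k})$ is a supermartingale. By Ville's inequality, with probability at least $1-2Ke^{-2\epsilon\lambda}=1-\delta$,
$$|Z_{t,k}|\le\lambda+\epsilon n_{t,k}\quad\text{for all }t,k.$$
Equation (1) reads
$$\theta^j_{t,k}-\theta_k=\frac{Z_{t,k}+\lambda(2\xi_{j,k}-\theta_k)}{n_{t,k}+\lambda}.$$
This is at least $-\epsilon$ when $\xi_{j,k}\ge1$, which gives (i). Condition (ii) holds with $w_t(e_k)=4X_\infty\lambda/(n_{t,k}+\lambda)\le4X_\infty$. By (4) and Lemma 4(a),
$$R_T\le2\sqrt{KT}\ln(2K/\delta)+264X_\infty\sqrt{KT}\,\ell+128X_\infty\ln(1/\delta).\qquad\square$$

**Proof of Theorem 2.** Put $b=\lambda\kappa$, $L=2\sqrt{\ln T}$, $N=\lceil T/(4\chi)\rceil$ and $b_0=\sqrt N/L$. For large $T$, we have $N\le T/(2\chi)$, $b_0\ge1$ and $b_0\chi^2\le T$. Generate in advance an independent noise sequence for each action. The matrix $V_t$ is diagonal.

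*Case 1: $b\le b_0$.* Take $\theta=N^{-1/2}e_1$. Let $Y$ be the sum of the first $N$ rewards of $e_1$. With probability at least $\Phi(-2)(1-1/T)$, we have $Y<-\sqrt N$ and $\xi_{J_t,1}\le L$ for all $t\le T$.

On this event, once $e_1$ has been played $N$ times, every drawn member values it at $(Y+b\xi_{J_t,1})/(N+\lambda)<0$. It is never played again, because action $0$ has value zero. Hence $R_T\ge(T-N)/\sqrt N\ge\sqrt{\chi T/2}$.

*Case 2: $b>b_0$.* Take $\theta=-(e_1+e_2)/2$. Let $\zeta_n$ be the sum of the first $n$ noises of the short action. By Kolmogorov's inequality, with probability at least $3/4$, we have $|\zeta_n|\le2\chi\sqrt{b_0}$ for all $n\le b_0\chi^2$.

Fix $t\le\lceil b_0\chi^2\rceil$. The short action has then been played $n\le b_0\chi^2$ times. Suppose that the preceding event holds and that $\xi_{J_t,2}\ge3$. These two events are independent. The drawn member's value for the short action has the sign of
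$$-\frac n{2\chi^2}+\frac{\zeta_n}\chi+b\xi_{J_t,2}\ge-\frac{b_0}2-2\sqrt{b_0}+3b_0>0 .$$
The member therefore plays a nonzero action and loses at least $1/(2\chi)$. Summing over $t$ gives $\mathbb ER_T\ge\frac38\Phi(-3)b_0\chi\ge c\sqrt{\chi T/\ln T}$. $\square$

**Proof of Theorem 3.** Put $\delta=e^{-y}$ and $\epsilon=\beta^2/(4\lambda)$, and assume (3). For $a\in\mathcal A_t$, write $u=\|V_t^{-1}a\|$. Since $\|a\|\le1$,
$$|\langle V_t^{-1}a,Z_t\rangle|\le\beta\|a\|_{V_t^{-1}}\le\beta\sqrt u\le\lambda u+\epsilon .\tag{5}$$
Take $a$ optimal in round $t$. At least $m/8$ anchors satisfy $\langle V_t^{-1}a,\xi_j\rangle\ge u$. For these, (1) and (5) give
$$\langle a,\theta_t^j-\theta\rangle\ge-(\lambda u+\epsilon)+2\lambda u-\lambda u=-\epsilon .$$
This proves (i). For every $a$ and $j$, the same formulas give $|\langle a,\theta_t^j-\theta\rangle|\le\epsilon+(2+2X)\lambda u$. So (ii) holds with $w_t(a)=4X\lambda\|V_t^{-1}a\|\le4X$. By (4),
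$$R_T\le\frac{T\beta^2}\lambda+132X\lambda\sum_{t\le T}u_t+128Xy .$$
Lemma 4(b) and Cauchy–Schwarz give $\sum_tu_t\le\sqrt{2dT/\lambda}$. In the finite case, parts (a) and (c) give $\sum_tu_t\le2\chi d\ell$. $\square$

**Proof of Proposition 1.** In both algorithms,
$$\theta_t^j=\Big(\lambda_tI+\sum_{s<t}a_sa_s^\top\Big)^{-1}\Big(\lambda_t\kappa_t\xi_j+\sum_{s<t}a_sy_s^j\Big),$$
where $y_s^j-r_s$ is determined before $r_s$ is observed. Let $\tau$ be the first round with a nonzero action. Let $E$ be the span of the anchors and of $a_\tau$, if it exists. Rewards before $\tau$ are pure noise, so the law of $E$ does not depend on $\theta$.

Fix $s<t$ and $j$. Given the past and $a_s\ne0$, the vector $\lambda_t\kappa_t\xi_j+\sum_{i\le s}a_iy_i^j$ vanishes with probability zero, because $\eta_s$ is Gaussian. Apply this to the last nonzero action before $t$. It shows that almost surely $\theta_t^j\ne0$ for all $t>\tau$, and then $a_t^j=\theta_t^j/\|\theta_t^j\|$. If all earlier actions lie in $E$, the matrix above preserves $E$. By induction, every action lies in $E$.

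The mean reward in each round is thus at most $\|P_E\theta\|$, where $P_E$ is the orthogonal projection. Since $\dim E\le m+1\le3d/4$, some $\theta\in\{e_1,\dots,e_d\}$ has $\mathbb E\|P_E\theta\|^2\le3/4$. For this $\theta$, $\mathbb ER_T\ge(1-\sqrt{3/4})T\ge T/8$. $\square$

**Proof of Theorem 4.** Since $T\ge dT^{2/3}$, Proposition 1 lets us assume $m>d/2$. Put
$$\mu=T^{1/3},\qquad L=2\sqrt{\ln T},\qquad b_t=\lambda_t\kappa_t,\qquad\phi_t=\frac T{T+\lambda_t}.$$
For large $C$, we have $d\ge800$, $\mu\ge d$ and $129\mu^2\le T/2$. By Chebyshev's inequality, a standard Gaussian vector in dimension $d-1$ or $d$ has squared norm at least $d/2$ with probability at least $0.98$. A standard Gaussian variable exceeds $L$ with probability at most $T^{-2}$.

Assign each round $t>\lceil T/2\rceil$ the first type that applies:
$$\text{(I) } b_tL\le\mu;\qquad\text{(II) }\kappa_tL\le\phi_t/32;\qquad\text{(III) neither.}$$
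Some type contains at least $T/7$ rounds. Call these the test rounds. The environment forces actions during the first $\lceil T/2\rceil$ rounds by offering singletons. In every round not specified below, it offers $\{0\}$.

*Type I.* Take $\theta=e_1$ and $N=\lceil128\mu^2/d\rceil\le129\mu^2/d$. Force each basis vector $N$ times. The resulting sum $Y=\sum_sa_sr_s$ is Gaussian with mean $Ne_1$ and covariance $NI$. Let $Y_\perp$ be its component orthogonal to $e_1$. In test rounds, offer $\{0,a\}$, where
$$a=\Delta e_1-\frac{Y_\perp}{2\|Y_\perp\|},\qquad\Delta=\frac\mu{2N}\in\Big[\frac d{258\mu},\frac12\Big].$$
The vector $a$ lies in the unit ball and is independent of the anchors and of the draws $J_t$. With probability at least $1-1/9-0.02-1/T\ge1/2$,
$$Y_1\le4N,\qquad\|Y_\perp\|\ge\sqrt{Nd/2}\ge8\mu,\qquad\langle a,\xi_{J_t}\rangle\le L\ \text{ for all }t .$$
On this event, as long as $a$ has not been played, its value in a test round is
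$$\frac{\langle a,Y\rangle+b_t\langle a,\xi_{J_t}\rangle}{\lambda_t+N}\le\frac{2\mu-4\mu+\mu}{\lambda_t+N}<0 .$$
So $a$ is never played, although its mean reward is $\Delta$. Hence $\mathbb ER_T\ge\Delta T/14\ge cdT^{2/3}$.

*Type II.* Take $\theta=(e_1+e_2)/2$ and force $e_1$ throughout the first half. In test rounds, offer $\{e_1/2,e_2\}$. By Doob's inequality and a union bound, with probability at least $3/4-2/T\ge1/2$, all rounds satisfy
$$|Z_{t,1}|\le2\sqrt T\le T/8,\qquad\xi_{J_t,1}\ge-L,\qquad\xi_{J_t,2}\le L .$$
In a test round, $G_t=\sum_{s<t}a_{s,1}^2$ lies in $[T/2,T]$. Therefore
$$\theta_{t,1}^{J_t}=\frac{G_t/2+Z_{t,1}+b_t\xi_{J_t,1}}{\lambda_t+G_t}\ge\frac{\phi_t}8-\kappa_tL\ge\frac{3\phi_t}{32}.$$
As long as $e_2$ is unplayed, its value is $\kappa_t\xi_{J_t,2}\le\phi_t/32$, which is less than the value of $e_1/2$. So $e_2$ is never played. Each test round costs $1/4$, and $\mathbb ER_T\ge T/56$.

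*Type III.* In test rounds,
$$\sigma_t:=\frac{b_t}{\lambda_t+\mu}\ge\frac12\min\Big\{\kappa_t,\frac{b_t}\mu\Big\}\ge\frac{\phi_t}{64L}.$$
Take $\theta=e_1$ and force $e_1$ throughout the first half. In test rounds, offer
$$\{\Delta e_1\}\cup\{v\perp e_1:\|v\|\le\rho\},\qquad\rho^2=\frac{\mu d}{400T},\qquad\Delta=\frac{\rho\sqrt d}{600L}=\frac d{12000LT^{1/3}}.$$
This set lies in the unit ball. Every action is parallel or orthogonal to $e_1$, so the regression splits into two blocks.

Fix a test round $t$, and consider the following three events.

- The $m\times d$ matrix of anchors has squared operator norm at most $12m$.
- At least $m/2$ members satisfy both $\|\xi_j\|^2\ge d/2$ and $|\xi_{j,1}|\le L$.
- $Z_{t,1}\le T$.

A standard Gaussian $m\times d$ matrix has norm above $\sqrt m+\sqrt d+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Taking $x=\sqrt m$ and using $d<2m$, the first event fails with probability at most $e^{-m/2}$. The second fails with probability at most $0.1$, by Markov's inequality. The third fails with probability at most $1/T$, by Chebyshev's. So all three hold with probability at least $1/2$, and they are determined before $J_t$ is drawn. Assume that they hold.

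Let $\Gamma_t$ and $Y_{t,\perp}$ be the blocks of $\sum_{s<t}a_sa_s^\top$ and $\sum_{s<t}a_sr_s$ on $e_1^\perp$. Since $\operatorname{tr}\Gamma_t\le T\rho^2$, at most $d/400$ eigenvalues of $\Gamma_t$ exceed $\mu$. Let $E$ be spanned by the corresponding eigenvectors, $e_1$ and $Y_{t,\perp}$. Then $\dim E\le d/200$.

Let $P$ project onto the remaining eigenvectors of $\Gamma_t$ in $e_1^\perp$. The range of $P$ contains $E^\perp$, so
$$\|\theta_{t,\perp}^j\|=\big\|(\lambda_tI+\Gamma_t)^{-1}(Y_{t,\perp}+b_t\xi_{j,\perp})\big\|\ge\frac{\|P(Y_{t,\perp}+b_t\xi_j)\|}{\lambda_t+\mu}\ge\sigma_t\operatorname{dist}(\xi_j,E).$$
The operator norm bound gives $\sum_j\|P_E\xi_j\|^2\le12md/200$. Fewer than $m/4$ members can therefore have $\|P_E\xi_j\|^2>d/4$. It follows that at least $m/4$ members satisfy both $\operatorname{dist}(\xi_j,E)\ge\sqrt d/2$ and $|\xi_{j,1}|\le L$.

Such a member values its best action in the small ball at no less than $\rho\sigma_t\sqrt d/2$. With $G_t\in[T/2,T]$ defined as before, it also has
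$$\theta_{t,1}^j=\frac{G_t+Z_{t,1}+b_t\xi_{j,1}}{\lambda_t+G_t}\le4\phi_t+\sigma_tL\le257L\sigma_t .$$
It thus values $\Delta e_1$ at no more than $\frac{257}{600}\rho\sigma_t\sqrt d$. It plays in the ball and loses $\Delta$. Each test round has expected regret at least $\Delta/8$, so $\mathbb ER_T\ge\Delta T/56\ge cdT^{2/3}/\sqrt{\ln T}$. $\square$

**Proof of Theorem 5.** If the first $m/2$ anchors are well spread, so are their negatives, and so is the whole collection. Assume this event and (3).

The anchors sum to zero and the labels $y_s^j$ average to $r_s$. Hence $\bar\theta_t=V_t^{-1}\sum_{s<t}a_sr_s$, and
$$|\langle a,\bar\theta_t-\theta\rangle|\le(\beta+\sqrt d)\|a\|_{V_t^{-1}}=\kappa\sqrt d\,\|a\|_{V_t^{-1}}.\tag{6}$$
The label rule gives
$$V_{t+1}(\theta_{t+1}^j-\bar\theta_{t+1})=\big(V_t+\tfrac12a_ta_t^\top\big)(\theta_t^j-\bar\theta_t).$$
Define $M_1=\sqrt d\,I$ and $M_{t+1}=F_tM_t$, where $F_t=I+\frac12a_ta_t^\top V_t^{-1}$. By induction,
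$$\theta_t^j-\bar\theta_t=\kappa\sqrt d\,V_t^{-1}M_t\xi_j .\tag{7}$$
Direct multiplication gives $F_tV_tF_t^\top=V_{t+1}+\frac14q_ta_ta_t^\top$. Cauchy–Schwarz gives $a_ta_t^\top\preceq q_tV_t\preceq q_tV_{t+1}$. Therefore
$$V_{t+1}\preceq F_tV_tF_t^\top\preceq(1+q_t^2/4)V_{t+1}.$$
By Lemma 4(b), $\sum_tq_t^2\le2d/\lambda=2$. Since $M_1M_1^\top=V_1$, induction yields
$$V_t\preceq M_tM_t^\top\preceq e^{1/2}V_t .\tag{8}$$

For an action $a$, put $v=M_t^\top V_t^{-1}a$. By (7), $\langle a,\theta_t^j-\bar\theta_t\rangle=\kappa\sqrt d\,\langle v,\xi_j\rangle$. By (8), $\|a\|_{V_t^{-1}}\le\|v\|\le2\|a\|_{V_t^{-1}}$.

Take $a$ optimal. By (6), every member with $\langle v,\xi_j\rangle\ge\|v\|$ has $\langle a,\theta_t^j\rangle\ge\langle a,\theta\rangle$. This proves (i) with $\epsilon=0$. Condition (ii) holds with $w_t(a)=3X\kappa\sqrt d\,\|a\|_{V_t^{-1}}\le3X\kappa$. Lemma 4(a) gives $\sum_t\|a_t\|_{V_t^{-1}}\le\sqrt{2dT\ell}$, and (4) gives the stated bound. The last sentence of the theorem follows from the bound on $X$ in Lemma 1. $\square$

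**Proof of Theorem 6.** Fix an optimal deterministic policy $\pi^*$, with values $U^*$ and action values $Q^*$. For a function $U$ on states, write $P_zU=\mathbb E[r+U(s')]$ under the distribution of cell $z$. Put $B=\kappa\sqrt{2\iota}+H$. Generate the samples of each cell in advance. Each of the following four events fails with probability at most $\delta$.

1. The anchors, restricted to the $SH$ cells used by $\pi^*$, are well spread.
2. All anchor coordinates are at most $\sqrt{2\iota}$ in absolute value.
3. For all $z$ and $n\le T$, $\ \sum_{i\le n}\big(r_i+U_{h+1}^*(s_i')-Q^*(z)\big)\ge-H\sqrt{n\iota}$.
4. For all $z$, $n\le T$ and $U\in[-B,B]^S$, $\ \big|\sum_{i\le n}(r_i+U(s_i')-P_zU)\big|\le3B\sqrt{nS\iota}$.

Event 1 is Lemma 1. Events 2 and 3 follow from the Gaussian tail bound, Hoeffding's inequality and union bounds. For event 4, the sum is affine in $U$, so it suffices to check the $2^S$ vertices of the cube. Each check fails with probability at most $2e^{-2S\iota}$, by Hoeffding's inequality, and $2^S\cdot SAHT\cdot2e^{-2S\iota}\le\delta$. Assume all four events.

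Fix an episode. For a deterministic Markov policy $\pi$, define $Q^{j,\pi}$ and its state values $U^{j,\pi}$ by (2), with the action of $\pi$ in place of the maximum. Let $f^j(\pi)$ be the resulting initial value and $f(\pi)$ the true value. The recursion is monotone, so the greedy policy of member $j$ maximizes $f^j$. Since (2) is a weighted average, backward induction gives $|U_h^{j,\pi}|\le B-h+1$.

*Condition (ii).* Telescoping along a trajectory of the true MDP gives
$$f^j(\pi)-f(\pi)=\mathbb E_\pi\sum_h\big(Q^{j,\pi}(z_h)-P_{z_h}U_{h+1}^{j,\pi}\big).$$
By events 2 and 4, the term for a cell with $n$ samples is at most
$$g(n)=\frac{2B\lambda}{n+\lambda}+3B\sqrt{\frac{S\iota}{n+\lambda}}$$
in absolute value. So (ii) holds with $w_t(\pi)=\mathbb E_\pi\sum_hg(n_t(z_h))$, where $n_t(z)$ is the count before episode $t$.

*Condition (i).* Subtract $U^*$ from the recursion for $U^{j,\pi^*}$ and unroll it along the empirical transitions. This gives
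$$f^j(\pi^*)-f(\pi^*)=\sum_z\frac{p(z)}{n_t(z)+\lambda}\Big[\lambda\kappa\xi_j(z)-\lambda Q^*(z)+\sum_{i\le n_t(z)}\big(r_i+U_{h+1}^*(s_i')-Q^*(z)\big)\Big].$$
Here $p$ is the occupancy measure of $\pi^*$ under the substochastic kernel that gives each observed transition weight $1/(n_t(z)+\lambda)$. It is the same for all members, is supported on the $SH$ cells of $\pi^*$, and has total mass at most $H$.

Put $v(z)=p(z)/(n_t(z)+\lambda)$. By event 3 and the inequality $H\sqrt{n\iota}\le\lambda H+nH\iota/(4\lambda)$,
$$f^j(\pi^*)-f(\pi^*)\ge\lambda\kappa\langle v,\xi_j\rangle-2\lambda H\|v\|_1-\frac{H^2\iota}{4\lambda}.$$
Since $\|v\|_1\le\sqrt{SH}\|v\|$, event 1 gives (i) with $\epsilon=H^2\iota/(4\lambda)$.

*Summation.* Let $Y_t=\sum_hg(n_t(z_{t,h}))$ along the trajectory of episode $t$. Then $0\le Y_t\le W:=5HB\sqrt{S\iota}$. The conditional mean of $Y_t$ is $\bar w_t$ before the member is drawn, and it is $w_t$ of the played policy afterward. We apply Lemma 3 to both filtrations. With Lemma 2, outside a further event of probability $2\delta$,
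$$R_T\le4T\epsilon+34\sum_tY_t+34W\ln(1/\delta).$$
Summing $g$ over the visits to each cell, and applying Cauchy–Schwarz within each stage, gives
$$\sum_tY_t\le2B\lambda SAH(1+\ln T)+6BHS\sqrt{AT\iota}.$$
Substituting $\lambda=\sqrt{T/A}$ and $B\le CH^{3/2}\sqrt{S\iota}$ completes the proof. $\square$
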